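# The Strongest Clamped Column with Convex Cross-Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the Euler buckling load of a column of given length and volume that may bend in any direction and whose cross-sections may change shape and orientation. The design is a stiffness matrix with determinant $\sigma^{2p}$, where $\sigma$ is the area. For every $p>0$, with or without bounds on area and anisotropy, we prove existence and derive necessary conditions. For $0<p\le2$, clamped ends, and any area bounds, we show that the optimum of the classical scalar problem can be beaten as soon as any anisotropy is allowed. In particular, a strongest clamped solid column with convex sections exists, its sections are triangles, and they are not all equilateral. For $p=2$ without bounds, an explicit design carries more than $53.6$, against the classical value $52.3563$.

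## 1. Introduction

Lagrange asked which column of given length and volume best resists axial compression. Since his columns were solids of revolution, the only unknown was the area $\sigma$. With bending stiffness $\sigma^p$, where $p=2$ for solid columns, the problem is to maximize

$$\inf_u\frac{\int_0^1\sigma^p|u''|^2\,dx}{\int_0^1|u'|^2\,dx}\qquad\text{subject to}\quad\int_0^1\sigma\,dx=1.\tag{1.1}$$

Keller [9] solved this for hinged ends. He also admitted arbitrary convex sections, and was led to the equilateral triangle; see Ting [16] for the underlying inequality. Tadjbakhsh and Keller [15] treated clamped ends, assuming the sections similar and similarly oriented, and proposed the load $16\pi^2/3$. Olhoff and Rasmussen [11] found that the optimal clamped load is a double eigenvalue and computed it to be $52.3563$. Masur [10] and Seiranian [13] confirmed this value.

Cox and Overton [3] proved existence and derived necessary conditions for every $p>0$, under bounds $0<\alpha\le\sigma\le\beta<\infty$. Egorov removed the bounds for clamped solid and thin-walled columns, and obtained uniqueness and results on higher eigenvalues [5–7]. Delfour and Huot-Chantal [4] studied the unconstrained problem in $L^1$, chiefly for $p\le1$. Apart from Keller's hinged column, all of this concerns the scalar problem (1.1). Designs for buckling in two planes were computed by Bochenek [1]. We know of no existence theory for clamped columns whose sections are free to change shape.

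We replace $\sigma^p$ by a $2\times2$ matrix with determinant $\sigma^{2p}$ and eigenvalue ratio at most $\kappa$. Write $\Lambda_\kappa$ for the supremum of the clamped–clamped load, so that $\Lambda_1$ is the classical value. For all $0\le\alpha<1\le\beta\le\infty$ we prove the following.

1. For $p>0$ and $1\le\kappa\le\infty$, the value $\Lambda_\kappa$ is attained, and every maximizer obeys a pointwise minimum principle (Theorems 3.1 and 4.1). The case $\kappa=1$, $\alpha>0$, $\beta<\infty$ recovers the existence theorem and necessary conditions of [3].
2. For $0<p\le2$ and every $\kappa>1$, we have $\Lambda_\kappa>\Lambda_1$ (Theorem 5.1).

The second result is a consequence of clamping. For hinged–hinged and clamped–free ends every maximizer is isotropic (§6). In §7 we exhibit two designs that show the gain.

## 2. The Optimal Design Problem

As in [3], only flexural buckling is considered. A section $\Omega\subset\mathbf R^2$ with centroid at the origin has bending stiffness proportional to $\mathcal I(\Omega)=\int_\Omega yy^T\,dy$. For convex bodies,

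$$\det\mathcal I(\Omega)\le|\Omega|^4/108,\tag{2.1}$$

with equality exactly for triangles [2, 12, 16]. The quantity $\det\mathcal I(\Omega)/|\Omega|^4$ is an affine invariant. Stretching a section at constant area therefore changes its stiffness matrix but not the determinant.

Fix $p>0$, $0\le\alpha<1\le\beta\le\infty$ and $1\le\kappa\le\infty$. The choice $\beta=1$ gives columns of constant area. Let $\mathcal C_\kappa$ be the convex cone of symmetric positive definite $2\times2$ matrices with eigenvalue ratio at most $\kappa$. We admit the measurable designs

$$ad_\kappa=\Big\{B:(0,1)\to\mathcal C_\kappa:\ \sigma=(\det B)^{1/(2p)},\ \ \alpha\le\sigma\le\beta,\ \ \int_0^1\sigma\,dx=1\Big\},$$

and set

$$\lambda_1(B)=\inf_{0\ne u\in W^{2,1}_0((0,1);\mathbf R^2)}\frac{\int Bu''\cdot u''\,dx}{\int|u'|^2\,dx},\qquad\Lambda_\kappa=\sup_{ad_\kappa}\lambda_1.$$

For diagonal $B$, the load is the smaller of two planar loads. The uniform column gives $\Lambda_\kappa\ge4\pi^2$.

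As in [3], the convenient variable is the compliance $Q=B^{-1}$. Put $\phi(Q)=(\det Q)^{-1/(2p)}$ on $\mathcal C_\kappa$, and $\phi=\infty$ elsewhere. Since $\log\det$ is concave, $\phi$ is convex and lower semicontinuous. Hence

$$\mathcal K=\Big\{Q:(0,1)\to\mathcal C_\kappa:\ \phi(Q)\le\beta,\ \ V(Q)\equiv\int\max\{\alpha,\phi(Q)\}\,dx\le1\Big\}$$

is convex. Given $Q\in\mathcal K$, choose $t\in[\alpha,1]$ so that $\sigma=\max\{t,\phi(Q)\}$ has integral one. Then $(\sigma/\phi(Q))^pQ^{-1}$ is admissible and dominates $Q^{-1}$. In particular,

$$\lambda_1(Q^{-1})\le\Lambda_\kappa\qquad\forall\,Q\in\mathcal K.\tag{2.2}$$

We next extend the moment formulation of [15] to possibly nonintegrable $Q$. Let $X=H^1((0,1);\mathbf R^2)$, let $N$ be its subspace of affine functions, and put

$$a(w)=\int|w'|^2dx-|w(1)-w(0)|^2,\qquad\|w\|_Q^2=\int Qw\cdot w\,dx.$$

The form $a$ is nonnegative with kernel $N$.

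**Lemma 2.1.** *For $\lambda>0$, we have $\lambda_1(B)\ge\lambda$ if and only if each $w\in X$ admits an $\ell\in N$ with $\lambda\|w+\ell\|_Q^2\le a(w)$.*

*Proof.* Let $K$ be the space of $k\in L^1$ with $\|k\|_B<\infty$, and $K_0$ the subspace orthogonal to $N$. Then $K_0$ consists of the curvatures $u''$ of displacements of finite energy. If $\lambda_1(B)\ge\lambda$ and $k=u''\in K_0$, integration by parts gives

$$\Big(\int k\cdot w\Big)^2\le a(w)\int|u'|^2\le\lambda^{-1}a(w)\|k\|_B^2.$$

By the Riesz theorem there is a $g$ with $\lambda\|g\|_Q^2\le a(w)$ and $\int k\cdot(g-w)=0$ on $K_0$. As $K_0$ is defined by finitely many linear conditions, some $\ell\in N$ satisfies $\int k\cdot(g-w-\ell)=0$ on $K$. Thus $g=w+\ell$.

Conversely, take $w=u$. Then $\int|u'|^2=-\int u''\cdot(u+\ell)\le\|u''\|_B(\lambda^{-1}\int|u'|^2)^{1/2}$. ∎

**Lemma 2.2.** *Let five intervals $U_i$ lie at distance at least $\delta$ from one another and from $0$ and $1$. If $\int_{U_i}\operatorname{tr}Q>c>0$ for each $i$, then $\lambda_1(B)\le20/(c\delta)$.*

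*Proof.* Choose a set $E_i\subset U_i$ on which $Q$ is bounded, and a unit vector $e_i$, with $c_i=\int_{E_i}Qe_i\cdot e_i>c/2$. Put $k_i=1_{E_i}Qe_i/c_i$, so that $\|k_i\|_B^2<2/c$ and $|\int k_i|\ge1$. Since $\dim N=4$, some $u''=\sum t_ik_i$ with $\max|t_i|=1$ lies in $K_0$. Its energy is at most $10/c$. The slope $u'$ is constant off the $U_i$ and changes by at least one across one of them. Hence $\int|u'|^2\ge\delta/2$. ∎

For admissible $B$, Jensen's inequality gives $\int_U\operatorname{tr}Q\ge2\int_U\sigma^{-p}\ge2|U|^{p+1}$. Therefore $\Lambda_\kappa<\infty$.

Suppose now that $\lambda_1(B)>0$. Call an interior point a *hinge* if $Q$ is integrable on none of its neighborhoods. By Lemma 2.2 there are at most four hinges.

Let $Y$ be the space of $w\in X$ with $\|w\|_Q<\infty$ that are $Q$-orthogonal to every $\ell\in N$ of finite norm. By Lemma 2.1, $X=Y\oplus N$ and $\lambda_1\|w\|_Q^2\le a(w)$ on $Y$. Since $Q$ is bounded below on a set of positive measure, this inequality controls the affine part of $w$. Thus $(Y,a)$ is a Hilbert space continuously imbedded in $X$.

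The *modes* of $B$ form the space

$$\mathcal E(B)=\{w\in Y:\ a(w)=\lambda_1\|w\|_Q^2\}.$$

A mode satisfies $a(w,h)=\lambda_1\int Qw\cdot h$ for every $h\in X$ of finite $Q$-norm. It therefore solves

$$w''+\lambda_1Qw=0\tag{2.3}$$

between hinges, and so $\mathcal E(B)$ is finite dimensional. If $Q$ is integrable, the modes are the solutions of (2.3) with $w'(0)=w'(1)=w(1)-w(0)$. They are then the bending moments $Bu''$ of the first eigenfunctions.

## 3. Existence

Take $B_n\in ad_\kappa$ with $\lambda_1(B_n)\to\Lambda_\kappa$. We pass to subsequences freely. We may assume that $\int_U\operatorname{tr}Q_n$ converges in $[0,\infty]$ for each interval $U$ with rational endpoints. By Lemma 2.2, at most four interior points have the limit $\infty$ on all such neighborhoods.

Off these points $Q_n$ is locally bounded in $L^1$. There $Q_n\,dx$ and $\sigma_n\,dx$ converge vaguely to nonnegative measures $\mu$ and $\mu_0$. Let $Q$ and $s$ be the densities of their absolutely continuous parts. Then $\alpha\le s\le\beta$ and $\int s\le1$.

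Let $U$ be a compact interval that avoids the exceptional points and whose endpoints carry no mass. Jensen's inequality and lower semicontinuity give $\phi(\mu(U)/|U|)\le\mu_0(U)/|U|$. Shrinking $U$ to a point yields $\phi(Q)\le s$ almost everywhere. Hence $Q\in\mathcal K$.

Since $\mu\ge Q\,dx$, testing with cutoff functions shows that

$$\|h\|_Q\le\liminf\|h_n\|_{Q_n}\quad\text{whenever continuous }h_n\to h\text{ uniformly}.\tag{3.1}$$

Given $w\in X$, choose $\ell_n\in N$ with $\lambda_1(B_n)\|w+\ell_n\|_{Q_n}^2\le a(w)$. If the $\ell_n$ were unbounded, (3.1) applied to $(w+\ell_n)/\|\ell_n\|_\infty$ would produce a nonzero affine function of zero $Q$-norm. So we may assume $\ell_n\to\ell$, and then $\Lambda_\kappa\|w+\ell\|_Q^2\le a(w)$.

By Lemma 2.1, $\lambda_1(Q^{-1})\ge\Lambda_\kappa$. Enlarging $Q^{-1}$ to an admissible design, as in §2, completes the proof of the following result.

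**Theorem 3.1.** *For $p>0$, $0\le\alpha<1\le\beta\le\infty$ and $1\le\kappa\le\infty$, the load $\lambda_1$ attains its maximum on $ad_\kappa$. If some maximizing sequence has compliances bounded in $L^1$, then some maximizer has integrable compliance.*

## 4. Necessary Conditions

A degenerate design need not possess a mode, so we cannot begin by differentiating an eigenvalue. Instead we freeze the space $Y$. The resulting problem is convex, and a minimax argument supplies the modes.

**Theorem 4.1.** *Let $B$ be any maximizer. There exist $\nu\ge0$ and nonzero modes $w_1,\dots,w_r\in\mathcal E(B)$ such that, with $M=\sum w_jw_j^T$, for almost every $x$ the matrix $Q(x)$ minimizes*

$$P\mapsto\operatorname{tr}(PM(x))+\nu\max\{\alpha,\phi(P)\}\quad\text{over }\{P\in\mathcal C_\kappa:\phi(P)\le\beta\}.\tag{4.1}$$

*Proof.* Let $\mathcal M$ be the convex set of sums $\sum_{j\ge1}w_jw_j^T$ with $w_j\in Y$ and $\sum a(w_j)\le1$. It is bounded in $C^{1/2}[0,1]$. It is also the image of the weak\* compact set of nonnegative operators on $Y$ of trace at most one, under a map that is weak\* continuous at each $x$. So $\mathcal M$ is compact in $C[0,1]$.

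For each bounded $P\in\mathcal K$ we have $\max_{\mathcal M}\int\operatorname{tr}(PM)\ge1/\Lambda_\kappa$. Otherwise Lemma 2.1 and $X=Y\oplus N$ would contradict (2.2). The minimax theorem [14] applies to a continuous bilinear form on two convex sets, one of them compact. It gives a single $M\in\mathcal M$ with

$$\int\operatorname{tr}(PM)\,dx\ge1/\Lambda_\kappa\tag{4.2}$$

for all bounded $P\in\mathcal K$.

To extend (4.2) to every $P\in\mathcal K$, fix $s\in(\alpha,1)$ and put $P^0=s^{-p}I$, so that $V(P^0)<1$. Let $P_n$ equal $P$ where $|P|\le n$, and $P^0$ elsewhere. For $0<\varepsilon<1$ and large $n$ we have $(1-\varepsilon)P_n+\varepsilon P^0\in\mathcal K$. Now let $n\to\infty$ and then $\varepsilon\to0$.

Taking $P=Q$ in (4.2) gives

$$1\le\Lambda_\kappa\sum\|w_j\|_Q^2\le\sum a(w_j)\le1.$$

Thus each $w_j$ is a mode, and $Q$ minimizes $\int\operatorname{tr}(PM)$ over $\mathcal K$. Since $\dim\mathcal E(B)<\infty$, we may rewrite $M$ as a finite sum.

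Because $V(P^0)<1$, the convex constraint $V\le1$ has a Lagrange multiplier $\nu\ge0$. Replacing $Q$ on arbitrary measurable sets by constant matrices from a countable dense family gives (4.1). ∎

Suppose $\kappa=1$ and $\alpha>0$. Then $w_j=\sigma^pu_j''$. By (4.1), the quantity $p\sigma^{p-1}\sum|u_j''|^2$ equals $\nu$ where $\alpha<\sigma<\beta$. It is at most $\nu$ where $\sigma=\alpha$, and at least $\nu$ where $\sigma=\beta$. These are the conditions of [3, §4].

Without bounds, the modes determine the design explicitly.

**Theorem 4.2.** *Let $\alpha=0$ and $\beta=\kappa=\infty$. After scaling $M$, every maximizer satisfies, almost everywhere,*

$$\sigma=(\det M)^{1/(2p+2)},\qquad B=M/\sigma.$$

*Thus $\sigma$ is continuous on $[0,1]$, and $B$ is real analytic at interior points where $\sigma>0$. If $p\ge1$, then $\sigma$ has at most four interior zeros.*

*Proof.* Differentiating (4.1) gives $M=\nu\sigma B/(2p)$. Since $M\not\equiv0$ we have $\nu>0$, and the formulas follow. Where $\sigma>0$ there are no hinges, and (2.3) is an analytic system for $(w_1,\dots,w_r)$.

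Suppose $\sigma(x_0)=0$ at an interior point that is not a hinge. The $w_j$ are $C^1$ near $x_0$, so the least eigenvalue of $M$ satisfies $\mu_-\le C|x-x_0|^2$. Then

$$\operatorname{tr}Q\ge\sigma/\mu_-\ge\mu_-^{-p/(p+1)}\ge c|x-x_0|^{-2p/(p+1)}.$$

For $p\ge1$ this is not integrable, a contradiction. ∎

## 5. The Failure of Isotropy

**Theorem 5.1.** *If $0<p\le2$, $0\le\alpha<1\le\beta\le\infty$ and $\kappa>1$, then $\Lambda_\kappa>\Lambda_1$.*

We stiffen the best isotropic column in one plane and weaken it in the other. The load is unchanged to first order, and we must show that it can rise at second order.

Call a maximizer $\sigma^pI$ in $ad_1$ *regular* if $\sigma^{-p}$ is integrable. This is automatic when $\alpha>0$ or $\beta=1$. The remaining case is handled in Lemma 5.6.

Fix a regular maximizer, transfer it to $(-1,1)$, and put $q=\frac14\Lambda_1\sigma^{-p}$. The scalar form $a(w)=\int w'^2-\frac12(w(1)-w(-1))^2$ defines a self-adjoint operator $\mathcal A$ with compact resolvent in $L^2(q\,dx)$. We denote this inner product by $\langle\cdot,\cdot\rangle$. The kernel of $\mathcal A$ consists of the affine functions, and its least positive eigenvalue is one. The corresponding eigenspace $\mathcal E_0$ has dimension one or two, and consists of the solutions of

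$$w''+qw=0,\qquad w'(-1)=w'(1)=\tfrac12(w(1)-w(-1)).\tag{5.1}$$

In Theorem 4.1 we may write $\operatorname{tr}M=\rho^2$, where $\rho=|z|$ and $z=(z_1,z_2)\in\mathcal E_0\times\mathcal E_0$. In particular $\rho>0$ almost everywhere. If $\beta>1$ then $\nu>0$, since otherwise (4.1) would force $\sigma\equiv\beta$. Hence, for some $c>0$,

$$\sigma=\min\{\beta,\max\{\alpha,c\rho^{2/(p+1)}\}\}.\tag{5.2}$$

Thus $q=g(\rho)$, where $m\equiv-\rho g'/g$ takes only the values $0$ and $2p/(p+1)$. The curve $z$ is an orbit of the central force equation $z''=-g(|z|)z$. Autonomous systems of this kind underlie the scalar studies [5, 10, 13].

Write $v=|z'|$. The angular momentum $J=z_1z_2'-z_2z_1'$ is constant, and we may take $J\ge0$. The energy $v^2+G(\rho)$, where $G'=2\rho g$, is also constant. When $\beta=1$ the column is uniform and $\dim\mathcal E_0=1$, so $J=0$.

On $\mathcal E_0^\perp$ define the bounded operator $\mathcal R=\frac12+(\mathcal A-1)^{-1}$.

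**Lemma 5.2.** *Suppose $\eta\in L^\infty$ satisfies $\eta\mathcal E_0\subset\mathcal E_0^\perp$ and*

$$D(\eta)\equiv\sum_{i=1}^2\langle\eta z_i,\mathcal R\eta z_i\rangle<0.$$

*Then $\Lambda_\kappa>\Lambda_1$ for every $\kappa>1$.*

*Proof.* For bounded $\xi$ consider

$$B_t=\sigma^p(1+t^2\xi)^p\operatorname{diag}(e^{-t\eta},e^{t\eta}).$$

Its area is $\sigma(1+t^2\xi)$. The weights in its two planes are $q(1\pm t\eta+t^2(\eta^2/2-p\xi)+O(t^3))$. In each plane zero remains a double eigenvalue.

The first order term vanishes on $\mathcal E_0$. By second order perturbation theory [8, II §2.3, VII §6], the eigenvalues issuing from one are $1-t^2\gamma_j+o(t^2)$. Here the $\gamma_j$ are the eigenvalues on $\mathcal E_0$ of the form

$$\Gamma(w)=\langle\eta w,\mathcal R\eta w\rangle-p\int q\xi w^2.$$

By (2.2), it suffices to make $\Gamma$ negative definite while keeping $B_t^{-1}\in\mathcal K$ for small $t$. If $\dim\mathcal E_0=1$, take $\xi=0$.

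Otherwise $\beta>1$. By (5.2) there is an interval $U$ on which $\sigma$ stays in a compact subset of $(\alpha,\beta)$, and there $q\rho^2=c'\sigma$ with $c'>0$. The three products of a basis of $\mathcal E_0$ are linearly independent on $U$. So we can choose $\xi$, supported in $U$, with $\Gamma(w)=-\varepsilon\langle w,w\rangle$. Summing over $w=z_1,z_2$ gives

$$pc'\int\sigma\xi=D(\eta)+\varepsilon\int q\rho^2.$$

This is negative for small $\varepsilon>0$, so the volume constraint holds. ∎

**Lemma 5.3.** *If $J=0$, an $\eta$ as in Lemma 5.2 exists.*

*Proof.* After a rotation, $z=(w,0)$. The space $H=\{\eta w:\eta\in L^\infty\}$ is dense in $L^2(q\,dx)$.

Suppose $\mathcal E_0$ has a second basis element $\tilde w$. The function $w$ has an interior zero, at which $\tilde w\ne0$, and $q$ is bounded below. Hence $\tilde w^2/w\notin L^2(q\,dx)$, and the functional $\eta w\mapsto\int q\eta\tilde w^2$ is unbounded. In this case replace $H$ by the kernel of this functional, which is still dense.

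A dense subspace meets a closed subspace of finite codimension densely. We may therefore choose $\eta_nw\in H\cap\mathcal E_0^\perp$ converging to the constant $1$. Then $\eta_n\mathcal E_0\subset\mathcal E_0^\perp$ and $D(\eta_n)\to\langle1,\mathcal R1\rangle=-\frac12\int q<0$. ∎

The case $J>0$ requires the geometry of the orbit, which we continue beyond $[-1,1]$ by its differential equation. For $p\le2$ we have $0\le m\le4/3$. Equivalently, $g$ is nonincreasing and $\rho^{4/3}g$ is nondecreasing. Subscripts $0$ and $\tau$ will denote values at $x=0$ and $x=\tau$.

**Lemma 5.4.** *Let $p\le2$ and $\beta>1$, and suppose $\alpha>0$ or $J>0$. There is a $\tau\in[0.5,0.54)$ such that $\rho$ is even about $0$ and $\tau$, and decreases on $[0,\tau]$. Scale $z$ so that $\rho_0=1$. Then*

$$\rho(1)\rho'(1)=v(1)^2\le J.$$

*If $J>0$, then $q_0>6.34$, and on $[\tau,2\tau]$ the polar angle of $z$ advances by $(\pi+\delta)/2$, where $0<\delta<\pi/4$ and $J\le\min\{\frac12,\sin\delta\}$.*

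*Proof.* **Symmetry.** Put $b=z'(\pm1)=\frac12(z(1)-z(-1))$. Conservation of energy gives $\rho(1)=\rho(-1)$, and hence $z(1)\cdot b=|b|^2$. Let $R$ be the reflection with $Rb=-b$, or the identity if $b=0$. Then $z(x)$ and $Rz(-x)$ have the same Cauchy data at $-1$, and so coincide. This step holds for every $p$, and recovers the evenness of the optimal design asserted in [3].

**A counting principle.** Suppose three nonzero $H^1$ functions are supported in nonoverlapping intervals, and each satisfies $\int(h'^2-qh^2)\le0$. Some nontrivial combination is orthogonal to $\ker\mathcal A$, and must lie in $\mathcal E_0$. It therefore vanishes on no interval. Consequently the three intervals cover $[-1,1]$, and none of the inequalities is strict. In particular, a nonzero $w\in\mathcal E_0$ with $w'(\pm1)=0$ has at most two zeros.

**The case $J=0$.** Write $z=(w,0)$. If $b\ne0$, then $w$ is odd and $w'(1)=w(1)\ne0$. As $\langle w,x\rangle=0$, the function $w$ has a zero in $(0,1)$, so $w'$ vanishes at some $x_0\in(0,1)$. Cut $w'$ at $\pm x_0$. Since $w'''=-(1-m)qw'$, the three pieces satisfy $\int(h'^2-qh^2)\le0$, and the outer ones give at most $-q(1)w(1)^2<0$. This contradicts the counting principle.

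So $b=0$, and $w$ is even with exactly two zeros. These lie midway between critical points, whence $\tau=1/2$.

**The angle between apsides.** Now let $J>0$. Then $b\ne0$ and $\rho'(1)>0$. Since $\rho^4g$ increases strictly, $\rho$ oscillates periodically between two turning values and is even about each turning point. In a half period $\tau$, both $z$ and $z'$ turn through

$$\Theta=\int\frac{d\rho}{\rho^2\sqrt{v^2/J^2-\rho^{-2}}}.$$

As a function of $\rho^2$, $v^2$ is convex. Replacing it by its chord between the turning values gives $\Theta\ge\pi/2$.

As a function of $\rho^{2/3}$, $v^2$ is concave. Replace it by its chord and substitute $y=\rho^{-2/3}$, with turning values $y_1<y_2$. This gives

$$\Theta\le\frac32\int_{y_1}^{y_2}\frac{y}{\sqrt{y^2+(y_1+y_2)y+y_1^2+y_1y_2+y_2^2}}\,\frac{dy}{\sqrt{(y_2-y)(y-y_1)}}.$$

With $\bar y=(y_1+y_2)/2$, the first factor is at most $F(y/\bar y)$, where $F(t)=t/\sqrt{t^2+2t+3}$ is concave for $t>0$. Jensen's inequality gives $\Theta\le\frac32\pi F(1)<5\pi/8$.

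**The position of the endpoint.** The direction of $z'$ turns monotonically, through $2\pi n$ on $[-1,1]$. The component of $z$ normal to $b$ has zero derivative at $\pm1$ and at least $2n$ zeros. Hence $n=1$, and $z'$ turns through $\pi$ on $[0,1]$.

From $\Theta<\pi\le2\Theta$ and $\rho'(1)>0$ we obtain $\tau<1<2\tau$. We also see that $\rho$ is maximal at $0$, and that $\delta=2\Theta-\pi$ lies in $(0,\pi/4)$.

Choose axes with $z(0)=(1,0)$. Then $z'(1)=(0,-v(1))$ and $z(1)=(-J/v(1),-v(1))$. So the polar angle at $1$ is $\pi+\gamma$, with $0<\gamma<\delta$. It follows that $J=\rho(1)^2\sin\gamma\cos\gamma\le\min\{\frac12,\sin\delta\}$ and $v(1)^2=J\tan\gamma\le J$.

**The length of the half period.** The first zero of $z_1$ occurs no later than $\tau$. Until then $q\le q_0z_1^{-4/3}$, so $z_1'^2\le3q_0(1-z_1^{2/3})$. Integrating gives

$$q_0\tau^2\ge3\pi^2/16>1.85.$$

Put $s=2\tau-1$. By symmetry, $z'$ turns through $\delta$ on $[0,s]$, and $z\cdot z'=-v^2$ at $s$. On $[0,s]$ we have $z_2,z_2'\ge0$ and $z_1'\le0$. Thus, at $s$, we have $v^2\le z_1|z_1'|$ and $|z_1'|\ge q_0sz_1$. Therefore

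$$q_0sv^2\le z_1'^2=v^2\sin^2\delta\le v^2/2.$$

So $2\tau-1\le\tau^2/3.7$. Since $\tau<1$, this forces $\tau<0.54$, and then $q_0>6.34$. ∎

**Lemma 5.5.** *If $p\le2$ and $J>0$, then $\eta=-4x+(1-x^2)q'/q$ satisfies the hypotheses of Lemma 5.2.*

This $\eta$ is the infinitesimal form of the classical projective change of variable for $w''+qw=0$; see (7.1).

*Proof.* Since $\rho$ is bounded below, $\eta$ is bounded. Put $f=1-x^2$. For $w\in\mathcal E_0$, direct differentiation shows that $\zeta=fw'+xw$ satisfies the boundary conditions in (5.1), and that $-\zeta''-q\zeta=q\eta w$. Hence $\eta w=(\mathcal A-1)\zeta\in\mathcal E_0^\perp$.

Using $q'/q=-m\rho'/\rho$, we find

$$\tfrac12D=\int_0^1q\big[4x^2\rho^2+(3m-4)xf\rho\rho'-m(1-\tfrac m2)f^2\rho'^2\big]dx.$$

Set $P=q\rho^2$ and $\mu=mq\rho\rho'$. Integrate by parts using $P'=(2-m)q\rho\rho'$, and note that $1-m/2\ge1/3$. This gives

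$$\tfrac12D\le\int_0^1\big[2fP+xf\mu-\tfrac13f^2mq\rho'^2\big]dx.\tag{5.3}$$

We estimate each term by a multiple of $v_\tau^2$.

**The orbit is eccentric.** Put $\omega=P_\tau/v_\tau^2$. We have $J=\rho_\tau v_\tau$ and

$$v_\tau^2(1-\rho_\tau^2)=v_\tau^2-J^2=\int_{\rho_\tau}^12\rho g\,d\rho.$$

Using $g\ge q_0$ gives $v_\tau^2\ge q_0$, so $\rho_\tau^{-2}\ge4q_0>25$. Using $g\ge q_\tau(\rho/\rho_\tau)^{-4/3}$ gives $v_\tau^2\ge3P_\tau(\rho_\tau^{-2/3}-1)$. Hence $\omega<0.18$.

**The negative term is large.** Let $\vartheta$ be the polar angle measured from $z(\tau)$, and put $r=\frac12\rho\sin2\vartheta$. Then

$$r''+(q+3J^2\rho^{-4})r=0,\qquad\rho'''+(q+3J^2\rho^{-4})\rho'=mq\rho'.$$

So $W=r\rho''-r'\rho'$ satisfies $W'=mqr\rho'$, with $W(\tau)=0$ and $W(2\tau)=\frac12(q_0-J^2)\sin\delta$.

On $(\tau,2\tau)$, $r$ is first positive and then negative. While it is positive, $(r/\rho')'=-W/\rho'^2\le0$. Thus throughout this interval

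$$\frac r{\rho'}\le\frac{r'(\tau)}{\rho''(\tau)}=\frac J{(1-\omega)v_\tau^2}.$$

Integrating $W'$ and using Lemma 5.4, we obtain

$$\int_\tau^{2\tau}mq\rho'^2\,dx\ge\tfrac12(q_0-\tfrac14)(1-\omega)v_\tau^2\ge3.04(1-\omega)v_\tau^2.\tag{5.4}$$

**Folding about $\tau$.** Extend $f$ by zero beyond $1$. For $0\le t\le\tau$, evaluate $P$, $\mu$ and $mq\rho'^2$ at $\tau+t$. The right side of (5.3) becomes

$$\int_0^\tau\big[2W_1P+W_2\mu-\tfrac13W_3mq\rho'^2\big]dt,$$

where

$$W_1=f(\tau+t)+f(\tau-t),\quad W_2=(xf)(\tau+t)-(xf)(\tau-t),\quad W_3=f(\tau+t)^2+f(\tau-t)^2.$$

Recall that $s=2\tau-1<0.08$. For $t\le1-\tau$,

$$W_1=2(1-\tau^2-t^2),$$
$$W_2=2t(1-3\tau^2-t^2)\le t(\tfrac12+t)(1-2t)\le\tfrac12(1-t/\tau),$$
$$W_3=2(1-\tau^2)^2-4(1-3\tau^2)t^2+2t^4\ge8\tau^2(1-2\tau^2)>0.97.$$

For $t>1-\tau$ we have $1-s^2\le W_1\le1$, $W_2\le0$, and $W_3\ge(1-s^2)^2>0.97$.

The function $\max\{W_1,1\}$ is nonincreasing, and its integral is at most $\frac23+s^2\tau<0.671$. Also $P$ is nondecreasing and $\mu\ge0$. Put $e=v^2+P$. Then $e'=-\mu$, and $\int_0^\tau e=2\int_0^\tau P$ because $(\rho\rho')'=v^2-P$. Chebyshev's integral inequality now gives

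$$\int_0^\tau2W_1P\,dt\le\frac{0.671}\tau\int_0^\tau e\,dt=0.671\Big[(1+\omega)v_\tau^2-\int_0^\tau(1-t/\tau)\mu\,dt\Big].$$

The last integral absorbs the $W_2$ term. With (5.4) and $\omega<0.18$, we conclude that

$$\frac D{2v_\tau^2}\le0.671(1.18)-\tfrac13(0.97)(3.04)(0.82)<0.792-0.805<0.\qquad∎$$

**Lemma 5.6.** *If $p\le2$, a regular maximizer exists.*

*Proof.* We may assume $\alpha=0$ and $\beta>1$. Let $\sigma_n$ be an isotropic maximizer with lower bound $1/n$. Comparison with $(1-1/n)\sigma+1/n$, for arbitrary admissible $\sigma$, shows that the loads of the $\sigma_n$ tend to $\Lambda_1$. By Theorem 3.1 it suffices to bound $\int q_n$.

Suppose $\int q_n\to\infty$ along a subsequence. Drop the index and apply Lemma 5.4. Since $\max\sigma\ge1$, we have $q_0\le\Lambda_1/4$. Since $q\le q_0\rho^{-4/3}$, we have $\rho_\tau\to0$. The symmetry and monotonicity of $q$ about $\tau$ give $H\equiv\int_\tau^1q\to\infty$.

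Conservation of energy and $v(1)\le\rho(1)$ give

$$(1-\rho_\tau)^2\le v_\tau^2\le\rho(1)^2+3q_0\rho(1)^{2/3}.$$

So $\rho(1)$ stays away from zero, and $J=\rho_\tau v_\tau\to0$.

Let $h$ be the odd function that vanishes on $[0,\tau]$ and equals $\rho-\rho_\tau$ on $[\tau,1]$. Lemma 2.1 gives $a(h)\ge\langle h,h\rangle-\langle h,x\rangle^2/\langle x,x\rangle$. Since $\rho''\ge-q\rho$ and $\rho(1)\rho'(1)\le J$, this implies

$$h(1)^2\le\int_\tau^1(h'^2-qh^2)+\frac4H\Big(\int_\tau^1qh\Big)^2\le J+\rho_\tau\int_\tau^1q\rho+\frac4H\Big(\int_\tau^1q\rho\Big)^2.$$

Now $\rho_\tau q\rho\le q_0\rho_\tau^{2/3}$. Also $q\rho\le q_0^{3/4}q^{1/4}$, so $\int_\tau^1q\rho\le CH^{1/4}$. The right side therefore tends to zero, while the left side does not. ∎

Theorem 5.1 follows from Lemmas 5.2, 5.3, 5.5 and 5.6.

We return to solid columns. Normalize Young's modulus so that $B=6\sqrt3\,\mathcal I(\Omega)$. An equilateral triangle of area $\sigma$ then has stiffness $\sigma^2I$.

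**Corollary 5.7.** *Among clamped–clamped columns of unit length and volume, with measurably varying convex sections centered on the axis, there is a strongest one. In every strongest column the sections are almost everywhere triangles, and they fail to be equilateral on a set of positive measure.*

*Proof.* Take $p=2$, $\alpha=0$ and $\beta=\kappa=\infty$. By (2.1), $\phi(B^{-1})\le|\Omega|$, so no such column has load above $\Lambda_\infty$. Conversely, each $B\in ad_\infty$ is realized by the sections $\sigma^{-1/2}B^{1/2}T$, where $T$ is a centered equilateral triangle of unit area. Theorem 3.1 now gives existence.

If (2.1) were strict on a set of positive measure, we could multiply $B$ by a constant greater than one and keep $B^{-1}$ in $\mathcal K$. So the sections of a strongest column are triangles. Theorem 5.1 excludes their being almost all equilateral. ∎

## 6. Other Boundary Conditions

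For the remaining classical supports, change the conditions on $u$ and use the following data.

| End $0$, end $1$ | $X$ | $a(w)$ | $N$ |
|---|---|---|---|
| hinged, clamped | $w(0)=0$ | as before | $\{xe:e\in\mathbf R^2\}$ |
| hinged, hinged | $w(0)=w(1)=0$ | $\int\lvert w'\rvert^2$ | $\{0\}$ |
| free, clamped | $w(0)=0$ | $\int\lvert w'\rvert^2$ | $\{0\}$ |

In the last case we subtract a constant from $u$ so that $u(0)=0$. The arguments of §§2–4 then apply unchanged, and Theorems 3.1, 4.1 and 4.2 remain valid. Lemma 2.2 needs only $\dim N+1$ intervals, so there are no hinges when $N=\{0\}$.

Part (a) below extends Keller's conclusion [9] for hinged ends to our class.

**Theorem 6.1.** *Let $p>0$ and $\kappa>1$.*

*(a) For hinged–hinged and clamped–free ends, every maximizer is isotropic.*

*(b) For clamped–hinged ends and $\alpha>0$, we have $\Lambda_\kappa>\Lambda_1$.*

*Proof.* (a) Let $B$ be a maximizer. Apply Lemma 2.1 to $w$ and to its rotation through a right angle, and average. This gives

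$$\Lambda_\kappa\int\tfrac12(\operatorname{tr}Q)|w|^2\le a(w)\qquad\forall\,w\in X.$$

Since $\sigma^{-p}\le\frac12\operatorname{tr}Q$, the design $\sigma^pI$ is also a maximizer. By Theorem 4.1 it has a nonzero mode, which by (2.3) is nonzero almost everywhere. Inserting this mode forces $\frac12\operatorname{tr}Q=\sigma^{-p}$, so $Q$ is isotropic.

(b) The scalar boundary conditions $w(0)=0$, $w'(1)=w(1)$ are separated, so $\dim\mathcal E_0=1$. Repeat Lemma 5.2 with $\xi=0$, and Lemma 5.3 with the function $x$ in place of the constant. ∎

## 7. Two Explicit Designs

Both designs are clamped–clamped, with $p=2$.

**Constant area.** Let $B=\operatorname{diag}(2,\frac12)$ on the middle half of the column, and $B=\operatorname{diag}(\frac12,2)$ elsewhere. This is a bar with a $2:1$ rectangular section whose middle half is turned through a right angle.

Write $\lambda=32b^2$ and $c=\cos b$. In either plane, even modes require $(6c^2-1)\sin b=0$. The first positive root is $b_*=\arctan\sqrt5$. Odd modes require $(3c^2-1)b^{-1}\tan b$ to equal $6c^2-4$ in one plane, or $12c^2-10$ in the other.

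For $0<b\le b_*$ we have $1<b^{-1}\tan b<2$, so this expression exceeds both values. Hence $\lambda_1=32b_*^2>42.3$. The square bar of the same area carries $4\pi^2<39.5$.

**No bounds.** Work on $(-1,1)$. Let $d$ be continuous, piecewise linear, and even about $0$, with $d(x)=d(1-x)$ on $[0,1]$. Its values at the knots in $[0,\frac12]$ are tabulated below.

Let $w_0,w_1$ solve $w''+k^2d^{-4}w=0$ with $k=2.74$. On each linear piece the solutions are $d\cos(k\int d^{-2})$ and $d\sin(k\int d^{-2})$. The three phase increments are $0.722117$, $0.589247$ and $0.849612$.

| $x$ | $d$ | $w_0$ | $w_0'$ | $w_1$ | $w_1'$ |
|---|---|---|---|---|---|
| 0 | 1.02 | 1 | 0 | 0 | 1 |
| 0.25 | 0.93 | 0.7650 | −1.9148 | 0.2288 | 0.7344 |
| 0.4 | 0.75 | 0.3816 | −3.2370 | 0.2991 | 0.0834 |
| 0.5 | 0.43 | 0.0023 | −4.3045 | 0.2334 | −2.0797 |

Both solutions are positive on $(0,\frac12]$. The positivity of $w_0$ and the symmetry about $\frac12$ place every positive even eigenvalue above $k^2$.

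The same symmetry gives $w_1(1)=2(w_1w_1')(\frac12)\approx-0.971$ and $w_1'(1)=2(w_0w_1')(\frac12)-1\approx-1.009$. By Sturm separation from $w_0(1-x)$, the solution $w_1$ has just one zero in $(0,1)$. Since $w_1'(1)/w_1(1)>1$, Sturm comparison places every positive odd eigenvalue above $k^2$ as well. So the planar column $d^4$ has load above $k^2$.

For $|t|<1$ put

$$\varphi_t(x)=\frac{x+t}{1+tx},\qquad d_t(x)=\frac{1+tx}{\sqrt{1-t^2}}\,d(\varphi_t(x)).\tag{7.1}$$

The map $w\mapsto(1+tx)\,w\circ\varphi_t$ carries solutions for $d$ to solutions for $d_t$. The boundary conditions in (5.1) say that $w$ has the same tangent line at both ends, and the map preserves this property. Thus $d_t^4$ and $d^4$ have the same load.

Take $t=1/7$. The product $d_td_{-t}$ is even, and is quadratic on each of twelve subintervals of $[0,1]$. From left to right, the integrals of $\frac{48}{49}d_td_{-t}$ over these subintervals are

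$$.10422,\ .02935,\ .10623,\ .06046,\ .00214,\ .05698,\ .00773,\ .04080,\ .04122,\ .00288,\ .09632,\ .18431.$$

So the mean $\bar\sigma$ of $d_td_{-t}$ is less than $0.748$. Transferred to $(0,1)$, the design $\bar\sigma^{-2}\operatorname{diag}(d_t^4,d_{-t}^4)$ has unit volume. Therefore

$$\Lambda_\infty>4k^2/\bar\sigma^2>53.6.$$

This exceeds both the Olhoff–Rasmussen value and the value $16\pi^2/3\approx52.64$ proposed in [15].

## 8. Concluding Remarks

We have not determined $\Lambda_\infty$. Our improving designs keep their principal axes fixed, and we do not know whether those of the strongest column must rotate along its length. The restriction $p\le2$ enters only through Lemmas 5.4–5.6, and we leave open whether Theorem 5.1 holds for larger $p$.

## References

[1] B. Bochenek, *Multimodal optimal design of a compressed column with respect to buckling in two planes*, Int. J. Solids Struct., 23 (1987), pp. 599–605.

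[2] S. Campi, A. Colesanti and P. Gronchi, *A note on Sylvester's problem for random polytopes in a convex body*, Rend. Istit. Mat. Univ. Trieste, 31 (1999), pp. 79–94.

[3] S. J. Cox and M. L. Overton, *On the optimal design of columns against buckling*, Report TR90-13, 1990; SIAM J. Math. Anal., 23 (1992), pp. 287–325.

[4] M. C. Delfour and F. Huot-Chantal, *"On the figure of columns" of Lagrange revisited*, J. Convex Anal., 26 (2019), pp. 855–876.

[5] Yu. V. Egorov, *On the Lagrange problem about the strongest column*, C. R. Math., 335 (2002), pp. 997–1002.

[6] Yu. V. Egorov, *On the Lagrange problem about the optimal form for circular hollow columns*, C. R. Mécanique, 331 (2003), pp. 699–704.

[7] Yu. V. Egorov, *On the optimization of higher eigenvalues*, C. R. Mécanique, 332 (2004), pp. 673–678.

[8] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

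[9] J. B. Keller, *The shape of the strongest column*, Arch. Rational Mech. Anal., 5 (1960), pp. 275–285.

[10] E. Masur, *Optimal structural design under multiple eigenvalue constraints*, Int. J. Solids Struct., 20 (1984), pp. 211–231.

[11] N. Olhoff and S. Rasmussen, *On single and bimodal optimum buckling loads of clamped columns*, Int. J. Solids Struct., 13 (1977), pp. 605–614.

[12] C. Saroglou, *Characterizations of extremals for some functionals on convex bodies*, Canad. J. Math., 62 (2010), pp. 1404–1418.

[13] A. Seiranian, *On a problem of Lagrange*, Mechanics of Solids, 19 (1984), pp. 100–111.

[14] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[15] I. Tadjbakhsh and J. B. Keller, *Strongest columns and isoperimetric inequalities for eigenvalues*, J. Appl. Mech., 29 (1962), pp. 159–164.

[16] T. W. Ting, *An isoperimetric inequality for moments of inertia of plane convex sets*, Trans. Amer. Math. Soc., 107 (1963), pp. 421–431.
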